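\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\mFDR}{\mathrm{mFDR}}

\title{A short proof of online multi-layer FDR control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypotheses that arrive one at a time can often be grouped in several ways, and each grouping has its own false discovery rate (FDR) and modified FDR (mFDR). Wang and Dai proposed multi-layer versions of $\alpha$-investing, LOND and LORD, with a separate error analysis for each. We derive all three guarantees from one weighted union bound. The proof takes about a page and uses no submartingale, no case analysis on the status of a group, and no conditioning at discovery times. It also weakens the hypothesis for LORD and covers a modified LOND rule that was left without proof. The printed $\alpha$-investing theorem has a sign misprint and leaves nonnegativity of the wealth implicit. We prove it under the conditions used in its original proof, and show by examples that both corrections are needed.
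\end{abstract}

\section{Introduction}

In a screening campaign, each candidate treatment must be kept or dropped before later results are known. A candidate may combine several components, such as an active molecule and its carrier, so keeping it amounts to a claim about each component. The investigator then wants few false leads among the molecules and also few among the carriers.

Mathematically, each way of grouping the hypotheses is a partition of $\mathbb{N}$, called a layer, and a group is discovered when one of its members is first rejected. \citet{wang2025} gave three online procedures for this setting. Their main result consists of three theorems: in every layer, $\alpha$-investing controls the mFDR, LOND controls the FDR and the mFDR, and LORD controls the mFDR and the FDR at each discovery. For offline testing with several partitions, see the p-filter of \citet{ramdas2019}.

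For a single layer, \citet{foster2008} introduced $\alpha$-investing and showed that it controls the mFDR, including at each rejection. \citet{aharoni2014} generalized the procedure, with a proof based on a submartingale. \citet{javanmard2015} introduced LOND and LORD, and bounded the FDR of LORD at a discovery by conditioning on the time of the preceding one. Wang and Dai adapt these arguments to groups.

The work closest to our method compares false rejections directly with the levels spent. Such a comparison appears in \citet{javanmard2015}. \citet[Theorem 2(a)]{ramdas2017} turn it into a general criterion for mFDR control, and the same paper uses history-dependent weights to define weighted error rates. \citet[Theorems 3.1 and 4.3]{zhang2025} obtain a criterion for FDR control by dividing each level by one plus the number of earlier rejections. These criteria bound sums of levels, which the reward condition of generalized $\alpha$-investing does not bound path by path.

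We observe that the same comparison, with suitable weights, proves all three theorems. The contributions are as follows.
\begin{itemize}
\item For $\alpha$-investing, we put the reward into the weight. One pathwise inequality then replaces the submartingale lemma and its three cases.
\item For LOND and LORD, one budget inequality gives both mFDR bounds and the FDR bound at discoveries. The argument that restarts LORD at each discovery is no longer needed.
\item With no extra steps, the proof gives the LORD theorem under conditioning on the number of discoveries alone, and it covers the modified LOND rule.
\end{itemize}
Two steps are the known ones, and we do not shorten them: the passage from a level budget to the mFDR, and the weight used for the FDR of LOND.

Sections \ref{model} and \ref{algorithms} recall the model and the procedures, and Section \ref{result} states the results. Section \ref{numerical} gives three exact examples that mark their limits, and Section \ref{discussion} compares the proofs. Appendix A contains the complete argument.

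\section{Model Framework}\label{model}

Let $H_1^0,H_2^0,\dots$ be null hypotheses, with $\theta_j=0$ if $H_j^0$ is true and $\theta_j=1$ otherwise. Expectations refer to a fixed distribution with this configuration $\theta$. The distribution is arbitrary subject to the stated assumptions, so all bounds are uniform in $\theta$.

There are $M$ fixed partitions of $\mathbb{N}$, and $g_j^m$ is the group containing $j$ in layer $m$. Write $\delta_j=1$ if $H_j^0$ is rejected and $\delta_j=0$ otherwise. The groups selected by time $t$ form the set
\[
\widehat S^m(t)=\{g_j^m: j\le t,\ \delta_j=1\}.
\]
A group is null at time $t$ if all its members $j\le t$ have $\theta_j=0$. Let $R^m(t)=|\widehat S^m(t)|$, and let $V^m(t)$ count the groups in $\widehat S^m(t)$ that are null at time $t$. For $\eta>0$, define
\[
\FDP^m(t)=\frac{V^m(t)}{R^m(t)\vee1},\qquad
\mFDR^m_\eta(t)=\frac{\E V^m(t)}{\E R^m(t)+\eta},
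\]
and $\FDR^m(t)=\E\,\FDP^m(t)$. The target level is $\alpha\in(0,1)$. We also write
\[
D_j^m=R^m(j)-R^m(j-1),\qquad K_j^m=R^m(j-1)+1.
\]
Thus $D_j^m\in\{0,1\}$ indicates a discovery in layer $m$ at time $j$, and $K_j^m$ is the rank that such a discovery would have. The $k$-th discovery occurs at time $d_k^m=\inf\{t:R^m(t)=k\}$, where $\inf\emptyset=\infty$.

\section{Algorithms}\label{algorithms}

The procedures are those of \citet{wang2025}. Layer $m$ is \emph{tested} at time $j$ if the procedure is still running and $g_j^m\notin\widehat S^m(j-1)$. Let $T_j^m$ be the indicator of this event. Each tested layer has a p-value $p_j^m$ and a level $\alpha_j^m$. A running procedure rejects $H_j^0$ exactly when $p_j^m<\alpha_j^m$ in every tested layer. If $T_j^m=0$, then $D_j^m=0$, and we set $\alpha_j^m=0$.

\subsection{Multi-layer $\alpha$-investing}

Let $(\mathcal F_t)$ be a filtration to which the decisions are adapted. It may record the decisions alone or all the data. At time $j$, layer $m$ has a level $\alpha_j^m\in[0,1]$, a power bound $\rho_j^m\in[0,1]$, a cost $\phi_j^m\ge0$ and a reward $\psi_j^m\ge0$, all finite and $\mathcal F_{j-1}$-measurable. If $T_j^m=0$, we set $\rho_j^m=\phi_j^m=0$. The wealth of the layer is
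\begin{equation}\label{eq:wealth}
W^m(t)=\alpha\eta+\sum_{j\le t}\bigl(\psi_j^mD_j^m-\phi_j^m\bigr).
\end{equation}
The procedure may halt at any stopping time, for instance when some layer has no wealth left.

\subsection{Multi-layer LOND and LORD}

For each layer, fix numbers $\beta_r^m\ge0$ with $\sum_{r\ge1}\beta_r^m=\alpha$. The following rules run forever or up to a fixed horizon. When $T_j^m=1$, they use the level
\[
\alpha_j^m=
\begin{cases}
K_j^m\,\beta_j^m & \text{(LOND)},\\[2pt]
K_j^m\,\beta^m_{\kappa_j^m} & \text{(modified LOND)},\\[2pt]
\beta^m_{\zeta_j^m} & \text{(LORD)}.
\end{cases}
\]
Here $\kappa_j^m=\sum_{i\le j}T_i^m$ counts the tests in layer $m$. The counter $\zeta_j^m$ counts those made after the last discovery in that layer before time $j$, or since the start if there is none. Both counts include the current test.

\medskip\noindent\textbf{Remark:} The counter $\zeta_j^m$ is the one in Algorithm 3 of Wang and Dai, and $\kappa_j^m$ follows their description in words. Their closed formula for $\kappa_j^m$ can be smaller, because it discounts unsuccessful tests in groups that were later selected. Our result on modified LOND concerns the actual number of tests.

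\section{Theoretical Results}\label{result}

We number the theorems as in \citet{wang2025} and begin with their assumption for $\alpha$-investing.

\begin{assumption}\label{a1}
For all $m$ and $j$, we have $\E(D_j^m\mid\mathcal F_{j-1})\le b_j^m$, where $b_j^m=\alpha_j^m$ if $\theta_j=0$ and $b_j^m=\rho_j^m$ if $\theta_j=1$.
\end{assumption}

Both sides vanish when $T_j^m=0$, so the assumption restricts only the tested layers.

\begin{Theorem}\label{t1}
Suppose that Assumption \ref{a1} holds, that $W^m(t)\ge0$ for all $m$ and $t$, and that at every test
\begin{equation}\label{eq:reward}
\psi_j^m\le\min\Bigl(\frac{\phi_j^m}{\rho_j^m}+\alpha,\ \frac{\phi_j^m}{\alpha_j^m}+\alpha-1\Bigr),
\end{equation}
where a fraction with denominator zero is $+\infty$. Then multi-layer $\alpha$-investing satisfies
\[
\E V^m(\tau)\le\alpha\bigl(\E R^m(\tau)+\eta\bigr)
\]
for every layer $m$ and every almost surely finite stopping time $\tau$. In particular, $\mFDR_\eta^m(n)\le\alpha$ for all $m$ and $n$.
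\end{Theorem}

\noindent\textbf{Remark:} Wang and Dai print $+1$ in place of $-1$ in \eqref{eq:reward}, and do not list $W^m(t)\ge0$ as a hypothesis. Their proof uses both $-1$ and $W^m(t)\ge0$, and both belong to the definition of \citet{aharoni2014}. The statement is false if either correction is omitted (Section \ref{numerical}).

\medskip
The tool behind all three theorems is the following standard consequence of the tower property.

\begin{Lemma}[Weighted union bound]\label{l1}
Let $\mathcal G_1,\mathcal G_2,\dots$ be $\sigma$-fields, not necessarily nested. Suppose that $X_j,Y_j\ge0$ satisfy $\E(X_j\mid\mathcal G_j)\le\E(Y_j\mid\mathcal G_j)$, and that $w_j\ge0$ is $\mathcal G_j$-measurable. Then
\[
\E\sum_j w_jX_j\le\E\sum_j w_jY_j.
\]
\end{Lemma}

One assumption serves for both LOND and LORD.

\begin{assumption}\label{a2}
For all $m$ and all $j$ with $\theta_j=0$,
\[
\E(D_j^m\mid K_j^m)\le\E(\alpha_j^m\mid K_j^m).
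\]
\end{assumption}

\noindent\textbf{Remark:} Theorem 2 of Wang and Dai assumes this inequality given $R^m(j-1)$ and $T_j^m=1$. That is equivalent to Assumption \ref{a2}, since $D_j^m=\alpha_j^m=0$ when $T_j^m=0$. Their Theorem 3 assumes it, for tested layers, given the history of group decisions in layer $m$. They leave the time index of this history unspecified, and we read it as $j-1$. The history determines $\widehat S^m(j-1)$, hence $T_j^m$ and $K_j^m$, so their hypothesis implies Assumption \ref{a2} by the tower property.

\begin{Theorem}\label{t2}
Under Assumption \ref{a2}, multi-layer LOND and modified LOND satisfy, for all $m$ and $n$,
\[
\FDR^m(n)\le\E\sup_t\FDP^m(t)\le\alpha
\qquad\text{and}\qquad
\mFDR_1^m(n)\le\alpha.
\]
\end{Theorem}

\begin{Theorem}\label{t3}
Under Assumption \ref{a2}, multi-layer LORD satisfies, for all $m$, $n$ and $k\ge1$,
\[
\mFDR_1^m(n)\le\alpha
\qquad\text{and}\qquad
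\E\bigl[\FDP^m(d_k^m)\,\I(d_k^m<\infty)\bigr]\le\alpha.
\]
\end{Theorem}

Table \ref{tab} shows the weight that gives each bound. The proofs are in Appendix A.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Procedure & Error rate & Weight on a discovery at time $j$\\
\midrule
$\alpha$-investing & mFDR & $(\psi_j+1-\theta_j-\alpha)\vee0$\\
LOND, LORD & mFDR & $1-\theta_j$\\
LORD & FDR at discovery $k$ & $(1-\theta_j)\,\I(K_j\le k)$\\
LOND & FDR & $(1-\theta_j)/K_j$\\
\bottomrule
\end{tabular}
\caption{The weights, with the layer index omitted.}\label{tab}
\end{table}

\section{Numerical Studies}\label{numerical}

The following examples are computed exactly and are not used in the proofs. Each has one layer of singleton groups. Every null p-value is uniform and independent of the past, and we take $\rho_j=1$ at each test, so the assumptions of Section \ref{result} hold.

\subsection{The constant in the reward bound}

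Let all hypotheses be null, and fix $0<\varepsilon<1-\alpha$. Run $n$ tests with
\[
\psi_j=0,\qquad \phi_j=\frac{\alpha\eta}{n},\qquad \alpha_j=\frac{\phi_j}{1-\alpha-\varepsilon},
\]
where $n$ is large enough that $\alpha_j\le1$. The wealth is positive before each test and ends at zero. Condition \eqref{eq:reward} holds with $-1+\varepsilon$ in place of $-1$, and hence also with $+1$. However,
\[
\E V(n)=\E R(n)=\frac{\alpha\eta}{1-\alpha-\varepsilon},
\qquad
\mFDR_\eta(n)=\frac{\alpha}{1-\varepsilon}>\alpha.
\]
Thus $-1$ cannot be replaced by any larger constant.

\subsection{Negative wealth}

Algorithm 1 of Wang and Dai continues while the wealth is positive, so its last test can overdraw. Take $\alpha=0.1$, $\eta=1$, and their suggested values $\alpha_j=\alpha$, $\phi_j=\alpha/(1-\alpha)=1/9$ and $\psi_j=\phi_j+\alpha$. These satisfy \eqref{eq:reward}. Let all hypotheses be null. If the first is accepted, the wealth becomes negative and testing ends. Otherwise the wealth is $0.2>1/9$, and at least two more tests take place. Hence
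\[
\E V(3)=\E R(3)=0.1+2(0.1)^2=0.12,\qquad \mFDR_1(3)=\frac{3}{28}>0.1.
\]

A weaker guarantee survives. If all costs are at most a constant $c$ and tests are made only at positive wealth, then $W+c\ge0$. Applied to this shifted wealth, Theorem \ref{t1} gives $\mFDR_{\eta+c/\alpha}(n)\le\alpha$.

\subsection{LORD at a fixed time}

Take $\alpha=0.1$, $\beta_1=0.09$, $\beta_2=0.01$ and $(\theta_1,\theta_2,\theta_3)=(0,1,0)$, and let the non-null p-value be $p_2=\I(p_1<0.09)$. If $H_1^0$ is rejected, then $H_2^0$ is accepted and $\FDP(3)=1$. Otherwise $H_2^0$ is rejected, and $H_3^0$ is tested at level $0.09$. Therefore
\[
\FDR(3)=0.09+\tfrac12(0.91)(0.09)=0.13095>0.1.
\]
So the discovery time in Theorem \ref{t3} cannot be replaced by a fixed time, even under the original hypothesis.

\section{Discussion}\label{discussion}

The groups enter our proof only through the counting inequality \eqref{eq:count} below. It removes the need to track whether a group is currently null, which the original analysis of $\alpha$-investing does at every step.

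The arithmetic behind the weight in Theorem \ref{t1} is that of \citet{aharoni2014}. Our point is that its terms can be bounded separately, without forming a submartingale. For bounded rewards and a fixed time, one may even take $\mathcal G_j=\sigma(\psi_j^m)$ when applying Lemma \ref{l1} to \eqref{eq:path}. For nonrandom rewards and a fixed time, the unconditional inequalities $\E D_j^m\le\E b_j^m$ therefore suffice.

Likewise, the event that time $j$ is no later than the $k$-th discovery is just $\{K_j^m\le k\}$. Using its indicator as a weight replaces the conditioning at random times in \citet{javanmard2015} and \citet{wang2025}. This is why LORD needs no stronger hypothesis than LOND.

The expected supremum in Theorem \ref{t2} is the SupFDR of \citet{xu2022}. \citet{fischer2024} bound it for single-layer LOND under other dependence conditions. Like the original theorems, ours take the validity of the individual tests as given. For scores that reuse earlier data from a group, Assumptions \ref{a1} and \ref{a2} still have to be checked.

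\section*{Appendix A: Technical Proof}

Fix a layer and omit its index. A group counted by $V(t)$ was first selected at some time $j\le t$. Then $D_j=1$, and $\theta_j=0$ because $j$ belongs to the group. Distinct groups give distinct times, so
\begin{equation}\label{eq:count}
V(t)\le\sum_{j\le t}Z_j,\qquad\text{where } Z_j=(1-\theta_j)D_j.
\end{equation}

\begin{proof}[Proof of Lemma \ref{l1}]
Multiply the $j$-th hypothesis by $w_j$, take expectations and sum over $j$. All terms are nonnegative, so no integrability is needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $u_j=(\psi_j+1-\theta_j-\alpha)\vee0$. Condition \eqref{eq:reward} gives $u_jb_j\le\phi_j$. By \eqref{eq:wealth}, \eqref{eq:count} and $W(t)\ge0$, for every $t$,
\begin{equation}\label{eq:path}
V(t)-\alpha\bigl(R(t)+\eta\bigr)
\le\sum_{j\le t}\bigl[(\psi_j+1-\theta_j-\alpha)D_j-\phi_j\bigr]
\le\sum_{j\le t}u_j(D_j-b_j).
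\end{equation}
Take $t=\tau$. If $\tau$ and the $\mathcal F_{j-1}$-measurable weights $w_j=u_j\I(j\le\tau)$ are bounded, the right side has nonpositive mean by Lemma \ref{l1} and Assumption \ref{a1}, as required.

In general, apply this case to the stopping time $\tau_L=\tau\wedge L\wedge\inf\{t\ge0:u_{t+1}>L\}$, where $L\in\mathbb N$. Since $R$ is nondecreasing, it gives $\E V(\tau_L)\le\alpha(\E R(\tau)+\eta)$. Almost surely $\tau_L=\tau$ for all large $L$, so Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t2} and \ref{t3}]
Both LOND rules use each $\beta_r$ at most once, so $\sum_j\alpha_j/K_j\le\alpha$. LORD uses each $\beta_r$ at most once for each value of $K_j$. Hence all three rules satisfy, on every sample path,
\begin{equation}\label{eq:budget}
\sum_{j:\,K_j\le k}\alpha_j\le\alpha k\qquad\text{for all }k\ge1.
\end{equation}
By Assumption \ref{a2}, Lemma \ref{l1} applies with $X_j=Z_j$, $Y_j=\alpha_j$ and $\mathcal G_j=\sigma(K_j)$. We combine it with \eqref{eq:count} for three choices of weights.

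Take $w_j=\I(j\le n)$. Every $j\le n$ has $K_j\le R(n)+1$, so \eqref{eq:budget} gives the mFDR bounds:
\[
\E V(n)\le\E\sum_{j\le n}\alpha_j\le\alpha\bigl(\E R(n)+1\bigr).
\]

Take $w_j=\I(K_j\le k)=\I(j\le d_k)$. Since $R(d_k)=k$ when $d_k<\infty$, inequality \eqref{eq:budget} gives
\[
\E\bigl[\FDP(d_k)\,\I(d_k<\infty)\bigr]\le\frac1k\,\E\sum_{j:\,K_j\le k}\alpha_j\le\alpha.
\]

For the LOND rules, take $w_j=1/K_j$. If $Z_j=1$ and $j\le t$, then $K_j=R(j)\le R(t)$. Therefore
\[
\E\sup_t\FDP(t)\le\E\sum_j\frac{Z_j}{K_j}\le\E\sum_j\frac{\alpha_j}{K_j}\le\alpha.\qedhere
\]
\end{proof}

\end{document}
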